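# FINDING THE ROOT OF AN ODD REGRESSION FUNCTION WHEN THE LEVELS ARE SET WITH ASYMMETRIC ERRORS

Claude

*Autonomous unpublished manuscript*

The root of an odd regression function is sought when levels and responses both carry centered errors of bounded variance and of unknown, possibly asymmetric, distribution. If the law of the error in the level is the same at all levels, a randomly perturbed Robbins-Monro procedure converges under the usual sign and growth conditions (Section 2). For each S-shaped Lipschitz function with root in a known interval, the exact order of the minimax mean-square error is found, both in that case and when the law may vary with the level (Section 3). In the latter case the root can be found if and only if the slope is not $O(x^{-2})$ at infinity.

**0. Introduction.** Dupač and Král [6] studied the Robbins-Monro (RM) procedure when the prescribed levels are realized with errors which the experimenter cannot reduce. They proved convergence under two symmetry assumptions, besides monotonicity and growth conditions: the regression function is odd about its root, and the errors in the levels are symmetric. They noted that without either one the procedure may converge to a wrong point. That observation concerns one procedure. We ask whether an experimenter who knows that the function is odd needs symmetric errors at all, and what their asymmetry costs.

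It turns out that he should experiment far from the root, on both sides of it. If the law of the error does not depend on the level, it suffices to add to the RM levels an artificial error of growing size (Theorem 2.1).

For an S-shaped Lipschitz function $m$, translated by an unknown amount from a known interval, we obtain a complete answer as to order. The minimax root-mean-square error after $n$ experiments is, up to constant factors and truncation at 1,

$$\inf_{L\ge1}\ \frac{n^{-1/2}+m(L)/L^2}{\text{slope of } m \text{ at } L}.$$

The slope is that of the *chord*, $m(L)/L$, if the law of the error is the same at all levels (Theorem 2.2). It is that of the *tangent*, $m'(L)$, if the law may vary (Theorem 3.1). In each case one procedure attains the bound for all such $m$, without knowing $m$. In the second case, for example, the center of an inverse hyperbolic sine can be found, while that of an arctangent or of a logistic curve cannot (Theorem 3.2).

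Errors of this kind are known in regression as Berkson errors. The treatments known to us take the error independent of the level, and assume its law known [4], [8], [9] or parametric [13], or use an instrumental variable [12]. None of these assumptions is made in Section 3, and only the first in Section 2.

Several ideas are borrowed. Smoothing a nonlinearity by added noise is the dither of control theory [14]. Averaging over widely spread levels underlies the Spearman-Kärber method [7]. Symmetry of one convolution factor is used to recover the other in [3]. Benchmarks attached to an individual function appear in [1] and [2]. Rare large values are the usual source of lower bounds for estimating a mean; see [5].

**1. Assumptions and notation.** The model is that of [6]. An experiment prescribed at the level $x$ gives

$$Y=M(x+u)+v. \tag{1.1}$$

Given the past, $u$ is distributed as $U_x$; given the past and $u$, $v$ is distributed as $V_{x+u}$. These laws are measurable in $x$, unknown, and satisfy

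$$EU_x=EV_x=0,\qquad \operatorname{Var}U_x\le C_1,\qquad \operatorname{Var}V_x\le C_2, \tag{1.2}$$

with $C_1,C_2>0$. We call the errors *level-free* if the law of $U_x$ does not depend on $x$, and then write $U$. The law of $V_x$ may depend on $x$ throughout.

We suppose $M(x)=m(x-\theta)$ with $m$ odd and measurable, and put $M^*(x)=EM(x+U_x)$. A *procedure* chooses each level from the earlier results, possibly at random, and after at most $n$ experiments gives an estimate $\hat\theta_n$.

The odd function $m$ is called *S-shaped* if

$$m \text{ is Lipschitz, non-decreasing, and concave on } [0,\infty),\qquad m'\le C_3,\qquad m(1)\ge C_4>0. \tag{1.3}$$

Here $m'$ is the right derivative. For such $m$ and $L>0$, the ratio $m(L)/L$ is non-increasing, and

$$m'(L)\le m(L)/L,\qquad m(x+L)-m(x-L)\le 2m(L)\quad\text{for all } x. \tag{1.4}$$

Put $\eta=n^{-1/2}$, $\nu(L)=\eta+m(L)/L^2$, and

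$$\delta_n=\min\Big\{1,\ \inf_{L\ge1}\frac{\nu(L)}{m(L)/L}\Big\},\qquad \Delta_n=\min\Big\{1,\ \inf_{L\ge1}\frac{\nu(L)}{m'(L)}\Big\}. \tag{1.5}$$

The letters $c,C$ denote positive constants, not always the same. Except in Theorem 2.1 they depend on $C_1,\dots,C_4$ only. We write $f\asymp g$ for $cg\le f\le Cg$.

Note that $\Delta_n\ge\delta_n\ge c\eta$. Both slopes are non-increasing and $\nu(\sqrt n)\le C\eta$. Hence restricting the infima in (1.5) to $L\le\sqrt n$ changes them by a bounded factor only.

**2. Case of level-free errors.** Let $w_1,w_2,\dots$ be independent rv's with the logistic density $p(z)=\frac14\cosh^{-2}(z/2)$, drawn by the experimenter. Starting from $x_1$ with $Ex_1^2<\infty$, set

$$x_{n+1}=x_n-a_nY_n, \tag{2.1}$$

where $Y_n$ is the result of an experiment prescribed at $x_n+L_nw_n$.

THEOREM 2.1. *Let the errors be level-free, and let the odd function $m$ satisfy*

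$$|m(x)|\le C(1+|x|),\qquad \inf_{x>\varepsilon}m(x)>0\quad\text{for every }\varepsilon>0. \tag{2.2}$$

*Let $a_n>0$, $1\le L_n\to\infty$, $\sum a_n/L_n=\infty$ and $\sum a_n^2L_n^2<\infty$; for instance, $a_n=n^{-3/4}$, $L_n=n^{1/5}$. Then the sequence* (2.1) *tends to $\theta$ almost surely and in mean square.*

PROOF. We may take $\theta=0$. Fix $L\ge1$ and write $y=x/L$. By oddness,

$$f(x):=Em(x+Lw_1)=\int_0^\infty m(Lz)\{p(y-z)-p(y+z)\}\,dz.$$

Thus $f$ is odd, $f\ge0$ on $[0,\infty)$, and $|f(x)|\le C(L+|x|)$. Put

$$\mu=\int_0^\infty m(Lz)\min(1,z)\,p(z)\,dz,$$

so that $c\le\mu\le CL$ by (2.2). We claim that

$$f(x)\ge c\mu x/L\quad(0\le x\le L),\qquad f(x)\ge c\quad(x\ge L/2), \tag{2.3}$$

$$|f'(x)|\le C\mu/L,\qquad |f''(x)|\le C\mu/L^2\qquad(|x|\le2L). \tag{2.4}$$

For $y\ge0$ the expression in braces equals $\int_{|z-y|}^{z+y}p(t)\tanh(t/2)\,dt$. If $y\le1$, this is at least $cy\min(1,z)p(z)$. If $y\ge\frac12$ and $y\le z\le y+\frac12$, it is at least $p(\frac12)-p(1)$. This gives (2.3). Further, $|p^{(k)}|\le Cp$ for $k\le3$, whence

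$$|p^{(k)}(y-z)-p^{(k)}(y+z)|\le C\min(1,z)p(z)\qquad(|y|\le2,\ k=1,2).$$

This gives (2.4).

The expected result at the approximation $x$ is $F(x)=Ef(x+U)$. Let $0<x\le L$. The remainder $f(x+u)-f(x)-f'(x)u$ is bounded in modulus by $C\mu u^2/L^2$ if $|u|\le L$, and by $C|u|\le Cu^2/L$ otherwise. Since $EU=0$ and $\mu\ge c$,

$$F(x)\ge\frac\mu L\Big\{cx-\frac CL-CE(U^2;\,|U|>L)\Big\}.$$

For $x>L$, (2.3) and the growth bound on $f$ give

$$F(x)\ge cP(U\ge-L/2)-CE(|U|;\,U<-L),$$

which exceeds a positive constant for large $L$. Negative $x$ are treated alike. Writing $F_n$ for $F$ with $L=L_n$, we have for each $0<\varepsilon\le1$

$$(\operatorname{sign}x)F_n(x)\ge c\varepsilon/L_n\qquad(|x|\ge\varepsilon,\ n\ge n_\varepsilon).$$

Let $\varphi(x)=(|x|-K)_+^2$ with $K\ge\varepsilon$. As $\varphi'$ has Lipschitz constant 2, for $n\ge n_\varepsilon$

$$E(\varphi(x_{n+1})\mid\text{past})\le\varphi(x_n)-c\varepsilon\,\frac{a_n}{L_n}\,\varphi(x_n)^{1/2}+Ca_n^2(L_n^2+x_n^2). \tag{2.5}$$

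Take $K=\varepsilon$, so that $x^2\le2\varphi(x)+2$. We use the theorem of [10]: if non-negative adapted sequences satisfy $E(z_{n+1}\mid\text{past})\le(1+\alpha_n)z_n+\beta_n-\zeta_n$ with $\sum(\alpha_n+\beta_n)<\infty$, then almost surely $z_n$ converges and $\sum\zeta_n<\infty$. Since $\sum a_n/L_n=\infty$, the limit of $\varphi(x_n)$ is 0. As $\varepsilon$ is arbitrary, $x_n\to0$ almost surely.

The same inequality shows $\sup Ex_n^2<\infty$. Using (2.5) again, with $K\ge1$ and $n\ge k\ge n_1$, we get

$$E(|x_n|-K)_+^2\le E(|x_k|-K)_+^2+C\sum_{j\ge k}a_j^2L_j^2.$$

Choosing first $k$ and then $K$ large shows that the $x_n^2$ are uniformly integrable. Hence $Ex_n^2\to0$. □

REMARK 2.1. Neither monotonicity of $m$ nor a bound on its increments is required. The theorem covers the example of [6], $m(x)=\operatorname{sign}x$ with $U=\pm1$, in which the ordinary procedure fails.

Oddness, on the other hand, cannot be dispensed with by any procedure. Let $M$ be increasing and Lipschitz, with $M^*(\theta)\ne0$. Exactly the same data arise from the increasing function $M^*$, with exact levels and the response error $Y-M^*(x)$. This error has bounded variance, and the root of $M^*$ is not $\theta$.

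THEOREM 2.2. *Let $m$ be S-shaped, $|\theta|\le1$, and let the errors be level-free.*

(a) *There is a procedure, depending on $n$ only, for which $E(\hat\theta_n-\theta)^2\le C\delta_n^2$.*

(b) *For each $m$ and each procedure, even one that uses $m$, there are $\theta\in[-1,1]$ and level-free errors satisfying* (1.2) *for which $E(\hat\theta_n-\theta)^2\ge c\delta_n^2$.*

PROOF. (a) For bounded $n$ the estimate 0 will do. Otherwise we construct a *run* of at most $n/5$ experiments which yields $\hat t\in[-1,1]$ with

$$P(|\hat t-\theta|>C\lambda\delta_n)\le C/\lambda+Cn^{-1/3}\qquad(\lambda\ge20). \tag{2.6}$$

Let $\hat\theta_n$ be the median of five independent runs. Its tail probability is at most ten times the cube of the right side of (2.6), and its error is at most 2. Integration gives $E(\hat\theta_n-\theta)^2\le C(\delta_n^2+n^{-1})\le C\delta_n^2$, as required.

*First step of a run.* Divide $n/10$ experiments equally, rounding down, among the levels $R=1,2,4,\dots$ not exceeding $4\sqrt n$. Let $y(R)$ be the average result at $R$. Each result has variance at most $C_3^2C_1+C_2$. By Chebyshev's inequality, all the averages are within $n^{-1/4}$ of their expectations, except on an event of probability at most $Cn^{-1/2}\log^2n\le Cn^{-1/3}$. We argue outside this event.

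For all real $u$ we have $|m(R+u)-m(R)|\le5m(R)|u|/R$. For $|u|\le R/2$ this follows from $m'(R/2)\le2m(R)/R$, and for $|u|>R/2$ from $|m(R+u)|\le m(R)(1+|u|/R)$. Taking $u=U_R-\theta$, we obtain

$$|y(R)-m(R)|\le Cm(R)/R+n^{-1/4}. \tag{2.7}$$

Since $C_4\le m(R)\le C_3R$, it follows, on considering large and bounded $R$ separately, that

$$\hat m(R):=1+|y(R)|\asymp m(R),\qquad \hat\nu(R):=\eta+\hat m(R)/R^2\asymp\nu(R). \tag{2.8}$$

So far we have not used that the errors are level-free.

Now let $R$ be the level not exceeding $\sqrt n$ which minimizes $R\hat\nu(R)/\hat m(R)$. Rounding $L$ down to a power of 2 increases $\nu(L)L/m(L)$ at most fourfold. Therefore, if $\delta_n<1$ (the other case is trivial),

$$\nu(R)R/m(R)\le C\delta_n. \tag{2.9}$$

*Second step.* A *pair at $t$* consists of two experiments, prescribed at $t+L$ and $t-L$. Let $Z(t)$ be half the sum of their results. Make $\lfloor n/40\rfloor$ pairs at each of the points $t=\pm1$. Let $\ell$ be the affine function whose values at $\pm1$ are the two averages of $Z$, and let $\hat t$ minimize $|\ell|$ on $[-1,1]$.

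Suppose that $|\ell(t)-A(t-\theta)|\le e$ at $t=\pm1$, for some $A>0$. Then this holds on all of $[-1,1]$, and

$$A|\hat t-\theta|\le|\ell(\hat t)|+e\le|\ell(\theta)|+e\le2e. \tag{2.10}$$

For each pair take $L=RW$, with a fresh $W$ of density $(1-|z|)_+$. Put $g(x)=Em(x+RW)$. Then $g(0)=0$ and

$$g'(x)=R^{-1}\int m'(z)\,(1-|z-x|/R)_+\,dz.$$

By (1.4), $g'$ has Lipschitz constant $2m(R)/R^2$. By concavity,

$$A:=g'(0)=2R^{-2}\int_0^Rm(z)\,dz\ge m(R)/R.$$

The errors being level-free, $EZ(t)=Eg(t-\theta+U)$. Since $EU=0$,

$$|EZ(t)-A(t-\theta)|\le Cm(R)/R^2\qquad(t=\pm1).$$

Moreover, with $d=t-\theta$,

$$2Z(t)=m(L+d+u)-m(L-d-u')+v+v',$$

so that $EZ(t)^2\le C$. By Chebyshev's inequality, (2.10) applies with $e=C\lambda\nu(R)$, except with probability $C/\lambda^2$. With (2.9) this proves (2.6).

(b) Fix $\varepsilon=\min\{\frac18,\ C_1,\ C_2/(2C_3^2+1)\}$, and let $N$ be an independent normal rv with mean 0 and variance $\varepsilon$. We use the following form of Le Cam's two-point argument.

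(∗) *Let two models have roots at distance $h$. Suppose that at every level the two laws of $Y$ are translates of each other by at most $2\varepsilon\eta$, and contain $N$ as an independent summand. Then every procedure has mean-square error at least $h^2/16$ in one of the models.*

Indeed, each experiment contributes at most $(2\varepsilon\eta)^2/(2\varepsilon)$ to the Kullback-Leibler divergence, whatever its level. The total is at most $2\varepsilon\le\frac14$. By Pinsker's inequality the variation distance is below $\frac12$. Hence in one model $|\hat\theta_n-\theta|\ge h/2$ with probability at least $\frac14$.

Let $L$ be the least number $\ge1$ with $m(L)/L^2\le\eta$. Then $\delta_n\le2/L$. Put $h=\varepsilon/L$. Let $U=L$ with probability $h/(L+h)$ and $U=-h$ otherwise, so that $EU=0$ and $\operatorname{Var}U=\varepsilon$.

In the first model $\theta=0$, the error in the level is $U$, and $V_x=N$. In the second, $\theta=h$, the levels are exact, and

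$$V_x=m(x+U)-Em(x+U)+N.$$

Both satisfy (1.2). By (1.4), the two laws of $Y$ differ by the translation

$$\frac h{L+h}\{m(x+L)-m(x-h)\}\le2\varepsilon m(L)/L^2\le2\varepsilon\eta.$$

Since $h\ge\varepsilon\delta_n/2$, (∗) completes the proof. □

**3. Case of errors depending on the level.** Now let the laws of the $U_x$ be arbitrary, subject to (1.2). Averaging over levels no longer smooths $m$ in the way used above, because the error can be adjusted to each level separately. We look instead for a single distant level at which $m$ is nearly linear.

THEOREM 3.1. *Let $m$ be S-shaped and $|\theta|\le1$.*

(a) *There is a procedure, depending on $n$ only, for which $E(\hat\theta_n-\theta)^2\le C\Delta_n^2$ under all errors satisfying* (1.2).

(b) *For each $m$ and each procedure, even one that uses $m$, there are $\theta\in[-1,1]$ and errors satisfying* (1.2) *for which $E(\hat\theta_n-\theta)^2\ge c\Delta_n^2$.*

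PROOF OF (a). It suffices to construct a run satisfying (2.6) with $\Delta_n$ in place of $\delta_n$. Since $|\hat t-\theta|\le2$, we may assume $\Delta_n$ smaller than any prescribed constant.

*Choice of the scale.* Perform the first step as before, so that (2.7) and (2.8) hold outside an event of probability $Cn^{-1/3}$. For the levels $R\le\sqrt n$ put

$$q(R)=\frac{m(4R)-m(2R)}{2R},\qquad \hat q(R)=\frac{y(4R)-y(2R)}{2R}.$$

We have $n^{-1/4}/R\le\eta+R^{-2}\le C\nu(R)$, so (2.7) gives

$$|\hat q(R)-q(R)|\le C\nu(R). \tag{3.1}$$

There is an $L_0\le\sqrt n$ with $m'(L_0)/\nu(L_0)\ge c/\Delta_n$. By (1.4) the left side is at most $L_0$, so $L_0\ge4$. The power of two $R_0\in(L_0/8,L_0/4]$ satisfies $q(R_0)\ge m'(L_0)$ and $\nu(R_0)\le64\nu(L_0)$.

Let $R$ maximize $\hat q(R)/\hat\nu(R)$. Compare it with $R_0$, using (2.8), (3.1) and the smallness of $\Delta_n$. This gives

$$q(R)/\nu(R)\ge c/\Delta_n. \tag{3.2}$$

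*Choice of the level.* Draw $L$ uniformly from $[R,2R]$, once for the whole run. We claim that for $\lambda\ge20$, with probability at least $1-12/\lambda$,

$$|m(L+u)-m(L)-m'(L)u|\le\lambda\,m(R)R^{-2}u^2\qquad\text{for all real } u. \tag{3.3}$$

If $|u|\ge R/2$, the three terms on the left are bounded in modulus by 10, 8 and 2 times $m(R)R^{-2}u^2$, respectively.

For $|u|<R/2$, let $\rho$ be the measure $-dm'$ restricted to $(R/2,5R/2)$. Its mass is at most $m'(R/2)\le2m(R)/R$. The left side of (3.3) is at most

$$|u|\,\rho([L-|u|,L+|u|])\le2u^2H(L),\qquad H(L)=\sup_{r>0}\frac{\rho([L-r,L+r])}{2r}.$$

By the Hardy-Littlewood inequality ([11], Theorem 7.4), the set $\{H>\tau\}$ has Lebesgue measure at most $3\|\rho\|/\tau$. Taking $\tau=\lambda m(R)/(2R^2)$ proves the claim.

Perform the second step with this $L$ in all the pairs. Apply (3.3) with $u=t-\theta+U_{t+L}$ and with $u=-(t-\theta+U_{t-L})$. The terms $m(L)$ cancel by oddness, and the errors have mean zero. Hence, conditionally on an $L$ satisfying (3.3),

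$$|EZ(t)-m'(L)(t-\theta)|\le C\lambda m(R)/R^2,\qquad \operatorname{Var}Z(t)\le C\qquad(t=\pm1).$$

Thus (2.10) applies with $A=m'(L)\ge q(R)$ and $e=C\lambda\nu(R)$, except with probability $C/\lambda$. With (3.2) this gives the required bound.

PROOF OF (b). We construct two models to which (∗) applies. Write $\Delta=\Delta_n$, keep $\varepsilon$ and $N$ as before, and put

$$\Gamma=2C_3/C_4\ge2,\qquad b=\frac{\Delta}{32\Gamma^2},\qquad h=\frac{\varepsilon b}{4\Gamma}.$$

*Step 1: lowering the mean at one level.* Fix $y>0$, and put $G=m(y)-m(y-b)$ and $s=G/b$. Then

$$m'(y)\le\Gamma s,\qquad m(y)-m(y-h)\le\Gamma sh=\varepsilon G/4. \tag{3.4}$$

For $y\ge b$ this follows from concavity. For $y<b$, note that $C_4\le m(1)\le C_3b+m'(b)$. Thus $m'(b)\ge C_4/2$, whence $\Gamma s\ge C_3$, and (3.4) follows again.

For $r>0$ let $T_r$ equal $-r$ with probability $1/(1+r^2)$ and $1/r$ otherwise. It has mean 0 and variance 1. We show that for $r=b$ or for $r=y$,

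$$D:=m(y)-Em(y+T_r)\ge G/4-\eta. \tag{3.5}$$

Let $\tilde s$ be the mean slope of $m$ on $[y,y+1/b]$. For $r=b$ we have $D=b(s-\tilde s)/(1+b^2)$. This proves (3.5) if $\tilde s\le s/2$.

Suppose then that $\tilde s>s/2$, and put $L=y+1/(4\Gamma b)\ge y+1$. By (3.4) and concavity, $\tilde s\le s/4+m'(L)$, so $m'(L)\ge s/4$. Let $I=m(y)-ym'(y)\ge0$ be the intercept of the tangent at $y$. Then $m(L)\le I+\Gamma sL$, and the definition of $\Delta$ gives

$$8\Gamma^2G=\frac{\Delta s}4\le\eta+\frac{m(L)}{L^2}\le\eta+\frac I{1+y^2}+4\Gamma^2G.$$

Hence $I/(1+y^2)\ge G-\eta$. On the other hand, for $r=y$,

$$Em(y+T_y)\le\frac{y^2}{1+y^2}\Big\{m(y)+\frac{m'(y)}y\Big\}=m(y)-\frac I{1+y^2}.$$

This proves (3.5).

Now let $k=m(y)-m(y-h)$. If $k\le\varepsilon\eta$, put $\tilde U_y=0$. Otherwise let $\tilde U_y$ equal $T_r$ with probability $(k-\varepsilon\eta)/D$, and 0 with the remaining probability. By (3.4) and (3.5), that probability is well defined and at most $\varepsilon$. In both cases

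$$E\tilde U_y=0,\quad \operatorname{Var}\tilde U_y\le\varepsilon,\quad P(\tilde U_y\ne0)\le\varepsilon,\quad |Em(y+\tilde U_y)-m(y-h)|\le\varepsilon\eta. \tag{3.6}$$

The law of $\tilde U_y$ is Borel in $y$.

*Step 2: matching the means at all levels.* Let $M_1(x)=m(x+h/2)$ and $M_2(x)=m(x-h/2)$. Define

$$i(x)=1,\quad W_x=\tilde U_{x+h/2}\quad(x\ge0);\qquad i(x)=2,\quad W_x=-\tilde U_{-x+h/2}\quad(x<0).$$

In model $i$ the regression function is $M_i$. The error at the level $x$ is $W_x$ if $i(x)=i$, and 0 otherwise. Thus each level is disturbed in one model only. Put $Q(x)=EM_{i(x)}(x+W_x)$. By (3.6) and the identity $M_2(x)=-M_1(-x)$,

$$|Q(x)-M_{3-i(x)}(x)|\le\varepsilon\eta\qquad\text{for all } x. \tag{3.7}$$

*Step 3: matching the laws.* The response error in the undisturbed model must imitate the whole fluctuation of the disturbed one. But in (1.1) the response error depends on the realized level, which may lie on the other half-line. We resolve this circularity by a Markov chain.

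Start at $z_0=x$, and let $z_{j+1}-z_j$ be distributed as $W_{z_j}$. Let $T$ be the first $j\ge1$ with $i(z_j)=i(z_{j-1})$. By (3.6), $P(T>j)\le\varepsilon^j$, so $ET\le2$. Define

$$\xi_x=\sum_{j=0}^{T-1}\{M_{i(z_j)}(z_{j+1})-Q(z_j)\}+N.$$

The summands are martingale differences with conditional variances at most $C_3^2\varepsilon$. Hence $E\xi_x=0$ and $\operatorname{Var}\xi_x\le(2C_3^2+1)\varepsilon\le C_2$.

In model $i$, let $V_z$ be distributed as $N$ if $i(z)=i$, and as $\xi_z$ otherwise. Both models then satisfy (1.2). Consider an experiment prescribed at $x$. In model $i(x)$, the Markov property shows that its result is distributed as $Q(x)+\xi_x$. In the other model the result is distributed as $M_{3-i(x)}(x)+\xi_x$.

By (3.7), (∗) applies. The roots are $\pm h/2$ with $h\ge c\Delta_n$, which completes the proof. □

THEOREM 3.2. *Let $m$ be S-shaped and $|\theta|\le1$. If*

$$\sup_{L\ge1}L^2m'(L)=\infty, \tag{3.8}$$

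*the procedure of Theorem* 3.1 *converges to $\theta$ in mean square, uniformly over $\theta$ and over all errors satisfying* (1.2). *If* (3.8) *fails, there are two models with this $m$, satisfying* (1.2) *and having different roots, in which $Y$ has the same law at every level.*

PROOF. As $n\to\infty$, $\Delta_n$ decreases to

$$\Delta_\infty=\min\Big\{1,\ \inf_{L\ge1}\frac{m(L)}{L^2m'(L)}\Big\}.$$

If (3.8) fails, then $\Delta_\infty>0$, because $m(L)\ge C_4$. Conversely, if $\Delta_\infty>0$, then $(\log m)'\le1/(\Delta_\infty L^2)$ on $[1,\infty)$. Then $m$ is bounded, and so is $L^2m'(L)$. Thus (3.8) is equivalent to $\Delta_\infty=0$, and the first assertion follows from Theorem 3.1(a).

For the second, carry out Steps 1 to 3 above with $\eta=0$ and $\Delta=\Delta_\infty$. Then (3.7) says that the two laws coincide. □

EXAMPLE. Let $m$ be S-shaped with $m'(L)$ of exact order $L^{-\gamma}$ as $L\to\infty$. Evaluating (1.5), we find the following orders of the minimax mean-square error.

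| | level-free errors | errors depending on the level |
|---|---|---|
| $0\le\gamma<1$ | $n^{-1/(1+\gamma)}$ | $n^{-1/(1+\gamma)}$ |
| $\gamma=1$ | $n^{-1/2}/\log n$ | $n^{-1/2}\log n$ |
| $1<\gamma<2$ | $n^{-1/2}$ | $n^{-1+\gamma/2}$ |
| $\gamma\ge2$ | $n^{-1/2}$ | $1$ |

The inverse hyperbolic sine belongs to the second row. The arctangent belongs to the last, and the same orders hold for the centered logistic and normal distribution functions.

REMARK 3.1. The case $\gamma=0$ may be compared with Section 3 of [6]. There the slope is also bounded away from 0 and $\infty$, oddness is not assumed, and precision is bought at a price. The mean-square errors obtained are of order $B^{-1/2}$ at total cost $B$, or $B^{-2/3}$ if the second derivative is bounded. For S-shaped functions, Theorem 3.1 gives the order $B^{-1}$ at constant precision.

REMARK 3.2. In this section some restriction on the shape is needed beyond oddness and bounds on the slope. For small $r>0$ and $0<h\le r/2$, let

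$$M_2(x)=x-h+\frac r2\sin\frac{x-h}r.$$

This function is odd about $h$, and its slope lies between $\frac12$ and $\frac32$. At each $x$, mix the centered error which leads to the two neighboring maxima of the sine with the one which leads to the two neighboring minima. The weights can be chosen so that $EM_2(x+U_x)=x$, and $|U_x|\le2\pi r$. With $V_x=0$, the data are those of the function $M_1(x)=x$, observed at exact levels with response error $M_2(x+U_x)-x$. The two roots are $h$ and $0$.

**4. Possible extensions.** The procedures of Theorems 2.2 and 3.1 are not recursive, and it would be of interest to attain their bounds by a recursion of the type (2.1). All our procedures need access to arbitrarily distant levels. The lower bounds use rare large errors in the levels, and response errors whose law varies with the level, both of which the model of [6] allows. Higher moments of $U_x$, or a fixed law of $V_x$, may therefore lead to faster rates. These cases, and the multidimensional problem, are not treated here.
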